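# Kernel Regression with Vanishing Noise: Near Optimal Rates without Learning the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from $n$ samples of $y=w^*(x)+\sigma(x)\epsilon$, where $w^*$ lies in a kernel space and the noise level $\sigma$ is an unknown function that comes close to zero. For linear $w^*$, Gaussian $x\in\mathbb R^d$ and $\sigma=|\langle f^*,x\rangle|$, Baby, Das, Nagaraj and Netrapalli (2023) obtained squared error $1/n+(d/n)^2$ by learning $w^*$ and $f^*$ together. They left general noise functions and kernels open.

We show that the fast rate needs neither linearity, nor Gaussian inputs, nor a model of the noise. If a fraction $t^a$ of the inputs has noise below $t$, with $a\le1$, our polynomial-time algorithm *QuietLearn* attains error $(N/n)^{2/a}+\kappa/n$ plus approximation error, up to a factor $n^{o(1)}$. Here $N$ is the leverage of the features and $\kappa$ counts the functions that nearly vanish on the quiet inputs. The result assumes that no function in the model concentrates on those inputs.

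We prove that in high dimension $\kappa$ is small for *every* such noise function, and we give lower bounds that hold even when $\sigma$ is known. For Gaussian features with a power-law spectrum and $a=1$, the classical rate $n^{-2s/(2s+1)}$ becomes $n^{-2s/(s+1)}+1/n$, which is parametric once $s\ge1$. We also determine the learning curves of high-dimensional inner-product kernels under random polynomial noise.

## 1 Introduction

Large training sets mix reliable labels with unreliable ones, and rarely record which are which. The error of a flexible model fitted to such data often decays as a power of the sample size. Can a learner exploit the few very reliable labels well enough to change that power?

We study this question in the model
$$y_i=w^*(x_i)+\sigma(x_i)\,\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with both $w^*$ and $\sigma$ unknown. Baby et al. (2023) settled the case where $x\sim\mathcal N(0,I_d)$, $w^*$ is linear and $\sigma(x)=|\langle f^*,x\rangle|$. Their algorithm alternates between estimating $w^*$ and $f^*$. It improves the least squares rate $d/n$ to $1/n+(d/n)^2$, up to logarithms.

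There are two obstacles to a general theory. First, the noise function may have many more parameters than there are samples, so a method that must learn it cannot get started. Second, the quiet inputs typically lie near a hypersurface, and the values of a nonlinear function on a hypersurface need not determine it. For smoothness classes on a low-dimensional domain, the second obstacle rules out any improvement in the exponent. We show that it largely disappears in high dimension, and that the first obstacle can be bypassed.

### 1.1 Contributions

**Theorem 1 (Main Result, Informal).** *Fit (1) with a feature space of leverage $N$ and approximation error $\beta$. Suppose that the set $\{\sigma\le t\}$ carries at most about a fraction $t^a$ of the energy of every function in the space, where $a\le 1$. Suppose it carries at least about this fraction on a subspace of codimension $\kappa$. Then a polynomial-time estimator that never estimates $\sigma$ satisfies*
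$$\|\hat w-w^*\|^2=\tilde O\Big((N/n)^{2/a}+\kappa/n+\beta^2\Big).$$

For $a=1$, the case of a simple zero along a hypersurface, we deduce the following rates.

| Regression function | Noise function | Rate for constant noise | Rate obtained here |
|---|---|---|---|
| Gaussian features, eigenvalues $j^{-2s}$ | any with $P(\sigma\le t)\asymp t$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(s+1)}+1/n$ |
| Degree $k$ on $S^{d-1}$ | any with $P(\sigma\le t)\asymp t$ | $d^k/n$ | $(d^k/n)^2+d^{k-1}/n$ |
| Degree $k$ on $S^{d-1}$ | random harmonic of degree $l\le k$ | $d^k/n$ | $(d^k/n)^2+d^{k-l}/n$ |
| Any rank-$D$ projection kernel with constant diagonal and small kurtosis | random element of the same space | $D/n$ | $(D/n)^2+1/n$ |

All four are optimal up to a factor $n^{o(1)}$, the first two in the worst case over $\sigma$.

**Upper bound.** The estimator takes $O(\log\log n)$ Newton steps on Tukey's biweight loss with a rapidly shrinking window. The analysis makes no sub-Gaussian or small-ball assumption on the features. It separates the error into a part that is small in every direction and a part of small total norm.

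**Geometry of the quiet set.** For linear functions of Gaussian variables, any set of inverse-polynomial probability has $\kappa=O(\log^2n)$. For degree $k$ polynomials on the sphere, any such set has $\kappa=\tilde O(d^{k-1})$. So on all but a vanishing fraction of the directions, input-dependent noise is as useful as noise assigned at random.

**Lower bound.** For every feature space of dimension $D$, the term $(D/n)^{2/a}$ is unavoidable even when $\sigma$ is known. When $\sigma=|f|$, each independent multiple of $f$ in the space costs a further $1/n$. In the linear model the only such function is $f$ itself, which explains the term $1/n$ of Baby et al.

### 1.2 Related Work

The closest work is Baby et al. (2023). Their model was studied earlier, in the active setting, by Chaudhuri, Jain and Natarajan (2017). Like the asymptotic theory of Carroll (1982) and Robinson (1987), these papers estimate the variance function and then reweight.

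A second line of work treats the variances as arbitrary unknown numbers (Chierichetti et al., 2014; Pensia, Jog and Loh, 2022; Compton and Valiant, 2024). Compton and Schramm (2026) give an efficient regression estimator of this kind, based on windowed residuals. They consider linear models with sub-Gaussian covariates and errors independent of the covariates. Dependence on the covariates is the main difficulty here, and it is the source of $\kappa$.

The constant-noise rates in the table are due to Caponnetto and De Vito (2007) and Cai and Yuan (2012). For inner-product kernels, see Ghorbani et al. (2021) and Zhang et al. (2024).

Several of our tools are borrowed:

- The biweight is from Beaton and Tukey (1974).
- Shrinking the window is graduated non-convexity (Blake and Zisserman, 1987; see also Mukhoty et al., 2019).
- Pointwise control of iterates is usually obtained by leave-one-out arguments (Ma et al., 2020). We obtain it from symmetry and Gaussian concentration.
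- Our bounds on $\kappa$ use level-$k$ inequalities (O'Donnell, 2014) and a matrix version of the nodal second-moment calculation of Oravecz, Rudnick and Wigman (2008).
- The lower bound uses the standard Gaussian prior argument, as in Mourtada (2022).

### 1.3 Organization

Section 2 gives the setting. Section 3 presents two subroutines, which Section 4 combines. Section 5 states the main results, Section 6 explains the ideas, and Section 7 concludes. Full proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix and the $L_2(P)$ norm of a function. The Frobenius norm is $\|\cdot\|_F$. For a symmetric matrix $X$, the matrix $X_+$ is its positive part.

Constants $c,C$ may depend on fixed exponents and degrees, and $n$ is larger than such a constant. An event is *overwhelming* if it fails with probability at most $e^{-c\log^2n}$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors $(\log n)^{O(\log\log n)}=n^{o(1)}$.

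## 2 Problem Formulation and Preliminaries

The inputs $x_i$ are i.i.d. from a law $P$ on an arbitrary space. The $\epsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the inputs. We write $\xi_i=\sigma(x_i)\epsilon_i$.

**Remark.** We also prove Theorem 4 when $\epsilon$ is uniform on $[-\frac12,\frac12]$. The input may include latent coordinates that the features ignore. By Khintchine's representation, this case therefore covers noise whose conditional law is any symmetric unimodal distribution, with $\sigma$ the latent scale.

We fit a feature map $\phi$ with values in $\mathbb R^D$, such as the leading eigenfunctions of a kernel. Put $\phi_i=\phi(x_i)$ and $K(x,x')=\langle\phi(x),\phi(x')\rangle$. Fix any decomposition $w^*=\langle\theta^*,\phi\rangle+b$.

**Assumption 1 (Features).** We have $\frac12I\preceq\mathbb E\phi\phi^\top\preceq2I$, and $\|\phi(x)\|^2\le N$ for all $x$, where $N\ge1$.

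In particular $D\le2N$. The quiet inputs are described by the matrices
$$G_t=\mathbb E\big[\mathbf 1\{\sigma\le t\}\,\phi\phi^\top\big].$$

**Assumption 2 (Noise).** There are $a\in(0,1]$, $L,M\ge2$ and $\kappa,\beta\ge0$ such that for all $t\in[n^{-2/a},1]$:

1. $P(\sigma\le t)\le Lt^a$ and $G_t\preceq Lt^aI$.
2. At most $\kappa$ eigenvalues of $G_t$ are smaller than $t^a/L$.
3. $\mathbb E[\mathbf 1\{\sigma\le t\}b^2]\le Lt^a\beta^2$ and $\mathbb Eb^2\le\beta^2$.
4. $P(\sigma>M)\le n^{-2}$.

Items 1 and 3 then also hold for $t>1$. Nothing is assumed about the smoothness or complexity of $\sigma$.

### 2.1 The biweight and its curvature

Tukey's biweight score is $\psi(u)=u(1-u^2)_+^2$. It is odd and supported on $[-1,1]$. Its derivative is bounded by $1$ and is $8$-Lipschitz. The population curvature at window $\tau$ is
$$A(\tau)=\mathbb E\big[\psi'(\xi/\tau)\,\phi\phi^\top\big].$$

### 2.2 The schedule of windows

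Let $\Gamma=LM\log n$ and assume $n\ge\Gamma^{61}N$. We use batches of $m=\lfloor n/\log n\rfloor$ samples. Define
$$z_0=\frac mN,\qquad z_j=z_{j-1}^{10/(10+a)},\qquad \tau_j=\Big(\frac{z_jN}m\Big)^{1/a},\qquad\mu_j=\frac{\tau_j^a}{30L}.$$
Thus $z_j$ is roughly the number of samples per parameter with noise below $\tau_j$. Let $T$ be the largest $j$ with $z_j\ge\Gamma^{60}$. Then $T\le C\log\log n$ and $z_T\le\Gamma^{66}$.

The analysis also uses
$$\eta_j=z_j^{-1/3},\qquad\lambda_j=\frac{\Gamma^3\tau_j^{1-a/2}}{\sqrt m},\qquad\delta_j=B^j\big(2\beta+\lambda_0\sqrt\kappa\big).$$
Here $B=C_0L^2$ for Gaussian $\epsilon$ and $B=C_0L^2\log n$ for uniform $\epsilon$, with $C_0$ a large constant.

We have $\tau_{j-1}/\tau_j=z_j^{1/10}$ and $\lambda_j\sqrt N=\Gamma^3\tau_j/\sqrt{z_j}$. Hence, for $1\le j\le T$,
$$\lambda_{j-1}\le z_j^{1/10}\lambda_j,\qquad\lambda_{j-1}\sqrt N\log n\le\eta_j\tau_j,\qquad\eta_j\le\Gamma^{-20}.\tag2$$

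## 3 Estimating with Partial Information

### 3.1 Estimate $w^*$ when the curvature is approximately known

> **Algorithm 1: Chain$(W_1,\dots,W_j)$**
>
> 1. Let $\theta_0$ be the least squares estimate on a fresh batch.
> 2. For $p=1,\dots,j$, take a fresh batch and set
> $$\theta_p=\theta_{p-1}+W_p\,\frac{\tau_p}m\sum_i\psi\Big(\frac{y_i-\langle\theta_{p-1},\phi_i\rangle}{\tau_p}\Big)\phi_i.$$
> 3. Output $\theta_j$.

The matrix $W_j$ should invert $A(\tau_j)$ in most directions. We call it **accurate** if $\|W_j\|\le1/\mu_j$ and
$$I-W_jA(\tau_j)=Q_j+R_j,\qquad\|Q_j\|\le\Gamma^3\eta_j,\qquad\lambda_{j-1}\|R_j\|_F\le2\delta_{j-1}.$$

**Proposition 2 (Chain).** *Let $0\le j\le T$ and let $W_1,\dots,W_j$ be fixed accurate matrices. There are a decomposition $\theta_j-\theta^*=\bar e_j+r_j$ and an overwhelming event $\Omega_j$ such that, for every fixed unit vector $v$ and every $u>0$,*
$$\mathbb P\big(\Omega_j,\ |\langle v,\bar e_j\rangle|>u\lambda_j\big)\le2e^{-u^2/2},\qquad\mathbb E\mathbf 1_{\Omega_j}\langle v,\bar e_j\rangle^2\le\lambda_j^2,\qquad\mathbb E\mathbf 1_{\Omega_j}\|r_j\|^2\le\delta_j^2.$$

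In this proposition and the next we take $\sigma\le M$ everywhere. The proof of Theorem 4 reduces to that case.

### 3.2 Estimate the curvature when $w^*$ is approximately known

> **Algorithm 2: Curvature$(\theta,j)$**
>
> 1. On a fresh batch, compute $\hat A=\frac1m\sum_i\psi'\big((y_i-\langle\theta,\phi_i\rangle)/\tau_j\big)\phi_i\phi_i^\top$.
> 2. Output $W_j=\big(\hat A+(\mu_jI-\hat A)_+\big)^{-1}$.

**Proposition 3 (Curvature).** *Let $1\le j\le T$, let $W_1,\dots,W_{j-1}$ be fixed accurate matrices, and let $\theta$ be the output of Chain$(W_1,\dots,W_{j-1})$. Then Curvature$(\theta,j)$ is accurate with probability at least $1-2/\log^2n$.*

## 4 Algorithm

QuietLearn alternates between the two subroutines. It restarts the chain in each round, so that the matrices are independent of the data on which they are used.

> **Algorithm 3: QuietLearn**
>
> **Require:** the samples, the features, and $a,L,M,N$.
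>
> 1. For $j=1,\dots,T$, compute $\theta=\mathrm{Chain}(W_1,\dots,W_{j-1})$ and then $W_j=\mathrm{Curvature}(\theta,j)$.
> 2. Output $\hat\theta=\mathrm{Chain}(W_1,\dots,W_T)$ and $\hat w=\langle\hat\theta,\phi\rangle$.

It uses at most $(T+2)^2\le\log n$ batches and $\tilde O(nD^2)$ arithmetic operations. It does not need $\sigma$, $\kappa$ or $\beta$.

## 5 Main Results

**Theorem 4 (QuietLearn).** *Under Assumptions 1 and 2, let $n\ge\Gamma^{61}N$. With probability at least $1-1/\log n$,*
$$\|\hat\theta-\theta^*\|^2+\|\hat w-w^*\|^2\le\Gamma^CB^{C\log\log n}\Big[\Big(\frac Nn\Big)^{2/a}+\frac\kappa n+\beta^2\Big].$$

The prefactor is $\tilde O(1)$ when $L$ and $M$ are polylogarithmic. It is itself polylogarithmic if, in addition, $L=O(1)$ and the noise is Gaussian.

This holds in the model of Baby et al., with $\|f^*\|$ scaled to order one. There $G_t$ has $d-1$ eigenvalues of order $t$ and one smaller eigenvalue. After the truncation of Appendix D.2, we recover their rate with $\kappa=1$.

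**Theorem 5 (Lower Bound).** *Let $\sigma$ be known and let $R>0$. For each of the two cases below and every estimator, there is $w^*\in\mathcal V$ with $\|w^*\|\le R$ such that $\|\hat w-w^*\|^2\ge c\min(R^2,r)$ with probability at least $0.9$.*

1. *$\mathcal V$ is the span of the features and $r=(D/(Ln))^{2/a}$. Here we assume $\frac12I\preceq\mathbb E\phi\phi^\top\preceq2I$, Assumption 2.1 and $n\ge400L$.*
2. *$\mathcal V$ is a finite-dimensional space on which $\mathbb E[g^2/\sigma^2]\le J\|g\|^2$, and $r=\dim\mathcal V/(Jn)$. Here we assume $\sigma>0$ almost surely.*

If $\sigma$ is bounded below on a ball, case 2 applies to bump functions supported in that ball. This is why classical smoothness classes admit no improvement.

For the applications, let $\mathcal S_a$ be the class of **all** measurable $\sigma$ with
$$t^a/L_0\le P(\sigma\le t)\le L_0t^a\quad\text{for }n^{-2/a}\le t\le1,\qquad P(\sigma>L_0)\le n^{-2},$$
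where $L_0=\log^{c_1}n$ for a fixed $c_1\ge1$.

We say that *the minimax rate is $r$* if two things hold. First, QuietLearn has error $\tilde O(r)$ with probability $1-o(1)$ for each $w^*$ in the class. Second, every estimator that knows $\sigma$ has error $\tilde\Omega(r)$ with probability at least $0.9$ for some $w^*$ in the class.

### 5.1 Power-law spectra

Let $x=(x_1,x_2,\dots)$ have independent standard Gaussian coordinates, and let $w^*=\sum_j\theta_jx_j$ with $\sum_jj^{2s}\theta_j^2\le1$. This is the unit ball of a kernel with eigenvalues $j^{-2s}$ and Gaussian eigenfunctions. It also describes prediction in the Gaussian functional linear model.

**Theorem 6.** *Let $s>0$. For every $\sigma\in\mathcal S_a$, QuietLearn has error $\tilde O(n^{-2s/(as+1)}+1/n)$ with probability $1-o(1)$. This is the minimax rate for every $\sigma\in\mathcal S_a$ when $s\le1/(2-a)$. For $a=1$ and $\sigma=|x_1|$, it is the minimax rate for all $s$.*

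### 5.2 Inner-product kernels

Let $x$ be uniform on $S^{d-1}$ and let $n=d^\alpha$ for a fixed $\alpha>0$. Let $\mathcal P_k$ be the polynomials of degree at most $k$. Put $D_k=\dim\mathcal P_k\asymp d^k$, with $D_k=0$ for $k<0$.

Call a class $\mathcal B$ a *ball of smoothness $s>0$* if, for each fixed $k$:

- its members are within squared distance $C_kd^{-(k+1)s}$ of $\mathcal P_k$;
- it contains every $g\in\mathcal P_k$ with $\|g\|^2\le c_kd^{-ks}$.

The usual source classes of a kernel with degree-$k$ eigenvalues of order $d^{-k}$ have this form.

**Theorem 7.**

1. *For every $k<\alpha$, $\sigma\in\mathcal S_a$ and $w^*\in\mathcal P_k$, QuietLearn has error $\tilde O\big((D_k/n)^{2/a}+D_{k-1}/n\big)$ with probability $1-o(1)$.*

*Now let $\sigma=|f|$, where $f$ is an isotropic Gaussian spherical harmonic of degree $l\ge1$ and unit variance. With probability $1-o(1)$ over $f$:*

2. *For $k<\alpha$, the minimax rate over $\mathcal P_k$ is $v_k=(D_k/n)^2+D_{k-l}/n$.*
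3. *The minimax rate over a ball of smoothness $s$ is $\min_{k\ge0}\big(v_k+d^{-(k+1)s}\big)$.*

The case $l=1$ shows that part 1 is sharp for $a=1$. When $l>\alpha$, the noise function has more parameters than there are samples, yet the known-noise rate is still attained.

### 5.3 General kernels

Let $\phi$ be orthonormal with $K(x,x)=D$ for all $x$. For independent inputs $x,x'$, put $\rho=K(x,x')/D$ and
$$\mathrm{kurt}(K)=D^2\,\mathbb E\Big[\frac{\rho^4}{\sqrt{1-\rho^2}}\Big].$$
Since $\mathbb E\rho^2=1/D$, this is the kurtosis of the kernel, with a correction near the diagonal.

**Theorem 8.** *Suppose $\mathrm{kurt}(K)\le\mathrm{polylog}(n)$ and $n\ge D\log^Cn$. Let $\sigma=|f|$, where $f=\langle\zeta,\phi\rangle/\sqrt D$ and $\zeta\sim\mathcal N(0,I_D)$. With probability $1-o(1)$ over $f$, the minimax rate over the span of the features is $1/n+(D/n)^2$.*

The domain need not be high-dimensional. For spherical harmonics of degree $\ell$ on $S^2$, $\rho$ is the Legendre polynomial $P_\ell(t)$ with $t$ uniform on $[-1,1]$. Martin's (1963) inequality states that $|P_\ell(t)|\le(1+u)^{-1/4}$, where $u=\ell(\ell+1)(1-t^2)$. Hence $\mathrm{kurt}(K)\le C\ell^2\,\mathbb E\min(u^{-1/2},u^{-1})=O(\log(2\ell))$.

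## 6 Key Ideas behind Proofs

### 6.1 QuietLearn: Theorem 4

A window of width $\tau$ around a good fit contains about $m\tau^a$ quiet samples. A sample with noise $\sigma>\tau$ enters the window with probability $O(\tau/\sigma)$. For $a\le1$, such samples outnumber the quiet ones by at most a logarithmic factor. A Newton step therefore has total variance about $N\tau^{2-a}/m$. This is below $\tau^2$ until $\tau^a\approx N/m$, which gives the first term of the rate.

This calculation needs the fit to be good *pointwise*, and it fails in $\kappa$ directions. We compare the algorithm with an ideal chain from which the uncontracted errors are subtracted. On a symmetric event, the ideal error is an odd Lipschitz function of a Gaussian vector. It is therefore small in every fixed direction, and in particular at every fresh input.

The subtracted errors have total squared norm about $\kappa/n$. Each later step can amplify them by a factor $B$, which is affordable because there are only $O(\log\log n)$ steps.

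### 6.2 The exceptional dimension: Theorems 6–8

For orthonormal features and any function $h$,
$$\big\|\mathbb E[h\,\phi\phi^\top]\big\|_F^2=\mathbb E\big[h(x)h(x')K(x,x')^2\big].\tag3$$
Take $h=\mathbf 1_E/P(E)-1$ for a quiet set $E$. Then four times (3) bounds the number of eigenvalues of $\mathbb E[\phi\phi^\top\mid E]$ below $\frac12$. So $\kappa$ is small when quietness decorrelates between inputs that the kernel regards as neighbours. In high dimension, neighbours are almost orthogonal.

### 6.3 Lower Bound: Theorem 5

We reveal the true function values at the quietest inputs, of which there are fewer than $D/4$. This removes a quarter of the dimensions at most. The remaining samples have bounded Fisher information.

## 7 Conclusion and Discussion

Noise that vanishes on a hypersurface changes the exponents of high-dimensional kernel regression, and the gain is available without learning where the noise vanishes.

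Our bounds leave a factor $n^{o(1)}$ in general. We match the term $\kappa/n$ in the families above, but we do not claim that it is optimal for every pair of kernel and noise function. The range $a>1$, where noisy samples dominate the window, is not covered, and neither is asymmetric noise.

## Appendix A. Technical Lemmas

Fix $1\le j\le T$ and drop the subscript from $\tau_j,\eta_j,z_j,\mu_j$. Write $A=A(\tau)$ and
$$\omega(x)=\min\{1,\tau/\sigma(x)\},\qquad\gamma(x,u)=\mathbb E\big[\psi'((\xi+u)/\tau)\mid x\big].$$
Under both noise laws, $\epsilon=\chi U$, where $U$ is uniform on $[-1,1]$ and $\chi$ is independent of $U$. In the uniform case $\chi=\frac12$. In the Gaussian case $\chi$ is the length of a standard Gaussian vector in $\mathbb R^3$.

**Lemma 9.** *The following hold for all $x$ and $u$.*

1. *$\gamma(x,0)\ge\frac1{30}\mathbf 1\{\sigma\le\tau\}$. Hence $A\succeq G_\tau/30$.*
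2. *$\mathbb P(|\xi+u|\le2\tau\mid x)\le4\omega$. Also $|\gamma(x,u)|\le4\omega$ and $|\gamma(x,u)-\gamma(x,0)|\le32\omega|u|/\tau$.*
3. *For Gaussian noise, $|\gamma(x,u)|\le C\omega^3$.*
4. *$\mathbb E[\omega\phi\phi^\top]\preceq CL\tau^a\log n\cdot I$ and $\mathbb E[\omega b^2]\le CL\tau^a\beta^2\log n$. With $\omega^3$ in place of $\omega$, both hold without the logarithm.*

**Proof.** (1) Integrating over $U$ gives $\gamma(x,0)=\mathbb E(1-\sigma^2\chi^2/\tau^2)_+^2\ge0$. For $\sigma\le\tau$ this is at least $\mathbb E(1-\chi^2)_+^2$, which equals $9/16$ in the uniform case. In the Gaussian case, with $\varphi$ the normal density, it equals
$$\int_{-1}^1t^2(1-t^2)^2\varphi(t)\,dt\ge\frac{16}{105}\varphi(1)>\frac1{30}.$$

(2) The density of $\epsilon$ is at most $1$. We also have $|\psi'|\le\mathbf 1_{[-1,1]}$ and $|\psi''|\le8\cdot\mathbf 1_{[-1,1]}$ almost everywhere. When $\sigma=0$, use the Lipschitz bound on $\psi'$ directly.

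(3) We may assume $\sigma>\tau$. We have $\psi'=\Psi''$ with $\Psi(t)=-(1-t^2)_+^3/6$. Integrate by parts twice, and note that the second derivative of the density of $\xi/\tau$ is at most $(\tau/\sigma)^3$ in absolute value.

(4) For $p\in\{1,3\}$,
$$\omega^p\le\sum_{i\ge0}2^{p(1-i)}\mathbf 1\{\sigma\le2^i\tau\}.$$
For $p=3$, Assumption 2 gives a convergent geometric series. For $p=1$, each of the $O(\log n)$ terms with $2^i\tau\le1$ contributes at most $2L\tau^a$, and the remaining terms contribute $O(\tau)$ in total. The bounds for $b^2$ are the same, multiplied by $\beta^2$. ∎

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $D\times D$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le V$,
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$

**Lemma 10.** *Let $u(\cdot)$ be a fixed function and let $|F|\le\mathbf 1_{[-2,2]}$. With overwhelming probability, $\frac1m\sum_iF\big((\xi_i+u(x_i))/\tau\big)\phi_i\phi_i^\top$ is within $\eta\tau^a$ of its mean in operator norm.*

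**Proof.** By Lemma 9 we may take $R=2N/m$ and $V=CN\Gamma\tau^a/m$. At $t=\eta\tau^a$, the exponent is at least $c\eta^2z/\Gamma\ge c\Gamma^{19}$. ∎

**Lemma 11.** *Let $g$ be a standard Gaussian vector and let $\Omega=-\Omega$ be measurable. If $F:\Omega\to\mathbb R$ is odd and $\lambda$-Lipschitz, then $\mathbb P(\Omega,|F|>u\lambda)\le2e^{-u^2/2}$ and $\mathbb E\mathbf 1_\Omega F^2\le\lambda^2$.*

**Proof.** We may assume $\Omega$ is nonempty. The function $\tilde F(g)=\inf_{g'\in\Omega}\{F(g')+\lambda\|g-g'\|\}$ is a $\lambda$-Lipschitz extension of $F$. So is its odd part, which has mean zero. Apply Gaussian concentration and the Gaussian Poincaré inequality to the odd part. ∎

## Appendix B. Analysis of QuietLearn

### B.1 Proof of Proposition 2

**A Gaussian representation.** Call a sample of batch $p\ge1$ *near* if $|\xi_i|\le2\tau_p$. Let $\mathcal Z$ record all the inputs. For batches $p\ge1$, let it also record the values $\chi_i$ and which samples are near.

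Given $\mathcal Z$, the noises are independent, and each near noise is uniform on a symmetric interval of half-length at most $2\tau_p$. So we can write $\xi_i=h_i(g_i)$ for the near samples and for batch $0$, where $g$ is a standard Gaussian vector and each $h_i$ is odd. The map $h_i$ is $2\tau_p$-Lipschitz in batch $p\ge1$ and $M$-Lipschitz in batch $0$.

We prove by induction that $\mathbb E\mathbf 1_{\Omega_j}\|r_j\|^2\le\delta_j^2$, together with the following claim.

> $(*)_j$ Given $\mathcal Z$, the event $\Omega_j$ is a symmetric set of values of $g$. On it, $\bar e_j$ is an odd $\lambda_j$-Lipschitz function of $g$.

By Lemma 11, $(*)_j$ implies the first two bounds of the proposition. All objects with index $j$ will depend only on batches $0,\dots,j$.

**Base case.** Let $\hat\Sigma=\frac1m\sum\phi_i\phi_i^\top$ on batch $0$, and let $\Omega_0=\{\hat\Sigma\succeq I/4\}$. This event is overwhelming by matrix Bernstein. On it, put
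$$\bar e_0=\hat\Sigma^{-1}\frac1m\sum\xi_i\phi_i,\qquad r_0=\hat\Sigma^{-1}\frac1m\sum b(x_i)\phi_i.$$
The linear map $(u_i)\mapsto\hat\Sigma^{-1}\frac1m\sum u_i\phi_i$ has norm at most $2/\sqrt m$. Hence $\bar e_0$ is odd with Lipschitz constant $2M/\sqrt m\le\lambda_0$. Also $\mathbb E\mathbf 1_{\Omega_0}\|r_0\|^2\le4\beta^2\le\delta_0^2$.

**The ideal step.** From now on, sums run over batch $j$. Define
$$\bar e_j=(I-R_j)\bar e_{j-1}+W_j\frac\tau m\sum_i\psi\Big(\frac{\xi_i-\langle\bar e_{j-1},\phi_i\rangle}\tau\Big)\phi_i,\tag4$$
and let $r_j=\theta_j-\theta^*-\bar e_j$. Put
$$H=\frac1m\sum_i\psi'(\xi_i/\tau)\phi_i\phi_i^\top,\qquad S=\frac1m\sum_{i\text{ near}}\phi_i\phi_i^\top.$$
Let $\Omega_j$ be the part of $\Omega_{j-1}$ on which
$$\max_i|\langle\bar e_{j-1},\phi_i\rangle|\le\eta\tau,\qquad\|H-A\|\le\eta\tau^a,\qquad\|S\|\le C\Gamma\tau^a.\tag5$$

The inputs of batch $j$ are independent of the past. By (2) and $(*)_{j-1}$, the first condition fails within $\Omega_{j-1}$ with probability at most $2me^{-(\log^2n)/2}$. The other two are overwhelming by Lemmas 9 and 10. Summing the failure probabilities over at most $T$ stages shows that $\Omega_j$ is overwhelming.

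On $\Omega_j$, only near samples contribute to (4). The matrices $H$ and $S$ also involve only near samples. Since $\psi$ is odd and $\psi'$ is even, $\Omega_j$ is a symmetric set of values of $g$, and $\bar e_j$ is odd on it.

**The Lipschitz bound.** Take $g,g'\in\Omega_j$ with the same $\mathcal Z$. We pass from $g$ to $g'$ in two moves.

First replace $\bar e_{j-1}(g)$ by $\bar e_{j-1}(g')$ in (4), keeping the noises of batch $j$ fixed. By the mean value theorem, the difference is
$$(I-R_j-W_j\tilde H)\big(\bar e_{j-1}(g)-\bar e_{j-1}(g')\big),\qquad\tilde H=\frac1m\sum_{i\text{ near}}\psi'\Big(\frac{\xi_i-u_i}\tau\Big)\phi_i\phi_i^\top,$$
for some $|u_i|\le\eta\tau$. We have $-8\eta S\preceq\tilde H-H\preceq8\eta S$, so $\|\tilde H-A\|\le C\Gamma\eta\tau^a$. Therefore
$$\|I-R_j-W_j\tilde H\|=\|Q_j+W_j(A-\tilde H)\|\le2\Gamma^3\eta.$$
By (2), the first move changes (4) by at most
$$2\Gamma^3z^{-1/3+1/10}\lambda_j\|g-g'\|\le\tfrac12\lambda_j\|g-g'\|.$$

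Next replace the noises of batch $j$. Since $|\psi'|\le1$, this changes (4) by at most
$$\|W_j\|\sqrt{\|S\|/m}\cdot2\tau\|g-g'\|\le\frac{CL\sqrt\Gamma\,\tau^{1-a/2}}{\sqrt m}\|g-g'\|\le\tfrac12\lambda_j\|g-g'\|.$$
This proves $(*)_j$.

**The remainder.** Condition on batches $0,\dots,j-1$. Put
$$u_0=-\langle\bar e_{j-1},\phi\rangle,\qquad u_1=b-\langle r_{j-1},\phi\rangle,\qquad\varepsilon=\beta+\|r_{j-1}\|.$$
The residual used by the algorithm is $\xi+u_0+u_1$. Subtracting (4) from the actual update gives
$$r_j=r_{j-1}+R_j\bar e_{j-1}+W_j\frac1m\sum_iY_i,\qquad Y=u_1\phi\int_0^1\psi'\Big(\frac{\xi+u_0+tu_1}\tau\Big)dt.$$

For Gaussian noise, Lemma 9 and Cauchy–Schwarz give
$$\|\mathbb EY\|\le C\sup_{\|v\|=1}\mathbb E\big[\omega^3|u_1|\,|\langle v,\phi\rangle|\big]\le CL\tau^a\varepsilon.$$
For uniform noise we use $\omega$ in place of $\omega^3$ and lose a factor $\log n$. In both cases,
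$$\frac1m\mathbb E\|Y\|^2\le\frac{4N}m\mathbb E[\omega u_1^2]\le\frac{C\Gamma}z\tau^{2a}\varepsilon^2\le\tau^{2a}\varepsilon^2.$$
So the last term of $r_j$ has conditional $L_2$ norm at most $B\varepsilon/4$, provided $C_0$ is large.

By $(*)_{j-1}$ and the accuracy of $W_j$,
$$\mathbb E\mathbf 1_{\Omega_{j-1}}\|R_j\bar e_{j-1}\|^2\le\lambda_{j-1}^2\|R_j\|_F^2\le4\delta_{j-1}^2.$$
Finally, $\Omega_j\subseteq\Omega_{j-1}$ and $\beta\le\delta_{j-1}$. Minkowski's inequality gives
$$\big(\mathbb E\mathbf 1_{\Omega_j}\|r_j\|^2\big)^{1/2}\le(1+2+B/2)\,\delta_{j-1}\le\delta_j.\qquad∎$$

### B.2 Proof of Proposition 3

Write $\theta-\theta^*=\bar e+r$ as in Proposition 2 at stage $j-1$. Let $\mathcal E=\{x:|\langle\bar e,\phi(x)\rangle|>\eta\tau\}$. By (2), $\mathbb E[\mathbf 1_{\Omega_{j-1}}P(\mathcal E)]\le2e^{-(\log^2n)/2}$.

By Markov's inequality and Lemma 10, the following hold together with probability at least $1-2/\log^2n$:
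$$\|r\|\le\delta_{j-1}\log n,\qquad NP(\mathcal E)\le\eta\tau^a,\qquad\big\|\hat A-\mathbb E[\hat A\mid\theta]\big\|\le\eta\tau^a.$$
We work on this event.

**Decomposing $\hat A-A$.** Let $u=b-\langle\bar e+r,\phi\rangle$. Then $\mathbb E[\hat A\mid\theta]-A=\mathbb E_x[(\gamma(x,u)-\gamma(x,0))\phi\phi^\top]$. By Lemma 9,
$$|\gamma(x,u)-\gamma(x,0)|\le C\omega\min\Big\{1,\frac{|u|}\tau\Big\}\le C\omega\Big(\eta+\mathbf 1_{\mathcal E}+\frac{|b|+|\langle r,\phi\rangle|}\tau\Big).$$
Splitting the integrand accordingly gives $\hat A=A+E_1+E_2$, where
$$\|E_1\|\le C\Gamma\eta\tau^a,\qquad E_2=\mathbb E[\omega h\,\phi\phi^\top],\qquad|h|\le C\,\frac{|b|+|\langle r,\phi\rangle|}\tau.$$
For any matrix $Z$ with $\|Z\|_F=1$,
$$\langle Z,E_2\rangle\le\big(\mathbb E\,\omega h^2\big)^{1/2}\big(N\,\mathbb E\,\omega\|Z\phi\|^2\big)^{1/2}.$$
Lemma 9 then yields
$$\|E_2\|_F\le C\Gamma\tau^{a-1}\sqrt N\,(\beta+\|r\|).\tag6$$

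**The eigenvalue floor.** By Lemma 9 and Assumption 2.2, $A\succeq\mu(I-\Pi)$ for an orthogonal projector $\Pi$ of rank at most $\kappa$. Hence
$$(\mu-\|E_1\|)I-\hat A\preceq\mu\Pi-E_2.$$
Let $X$ be the positive part of the left side. Monotonicity of eigenvalues gives $\|X\|_F\le\mu\sqrt\kappa+\|E_2\|_F$. Also $\|(\mu I-\hat A)_+-X\|\le\|E_1\|$.

By construction $\|W_j\|\le1/\mu$, and
$$I-W_jA=W_j\big[(\mu I-\hat A)_++E_1+E_2\big].$$
Set $R_j=W_j(X+E_2)$ and let $Q_j$ be the rest. Then $\|Q_j\|\le2\|E_1\|/\mu\le\Gamma^3\eta$. By (2) and (6),
$$\lambda_{j-1}\|R_j\|_F\le\lambda_0\sqrt\kappa+C\Gamma^2\frac{\lambda_{j-1}\sqrt N}\tau(\beta+\|r\|)\le\delta_{j-1}+C\Gamma^2\eta\,\delta_{j-1}\le2\delta_{j-1}.\qquad∎$$

### B.3 Proof of Theorem 4

Replacing $\sigma$ by $\min(\sigma,M)$ preserves Assumption 2 and changes the data with probability at most $1/n$. So assume $\sigma\le M$.

Every call uses fresh batches. We can therefore apply Proposition 3 conditionally on the matrices already computed. All the $W_j$ are accurate with probability at least $1-2T/\log^2n$.

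Given accurate matrices, apply Proposition 2 to the final run. It gives
$$\mathbb E\mathbf 1_{\Omega_T}\|\bar e_T\|^2\le D\lambda_T^2\le2\Gamma^6\tau_T^2/z_T\le\tau_T^2.$$
By Markov's inequality, $\|\hat\theta-\theta^*\|\le(\tau_T+\delta_T)\log n$ except with probability $3/\log^2n$. Moreover,
$$\tau_T^2\le(\Gamma^{67}N/n)^{2/a},\qquad\delta_T^2\le B^{2T}\big(8\beta^2+2\Gamma^7\kappa/n\big).$$
The theorem follows because $T\le C\log\log n$ and $\|\hat w-w^*\|\le\sqrt2\,\|\hat\theta-\theta^*\|+\beta$. ∎

## Appendix C. Proof of the Lower Bound

**Lemma 12.** *Let $\mathcal V$ have dimension $p\ge1$. Suppose $\tau\ge0$ satisfies $nP(\sigma\le\tau)\le p/400$, and that $\mathbb E[\mathbf 1\{\sigma>\tau\}g^2/\sigma^2]\le J\|g\|^2$ on $\mathcal V$. Then the conclusion of Theorem 5 holds with $r=p/(Jn)$.*

**Proof.** Let $\Phi$ be an orthonormal basis of $\mathcal V$. Draw the coefficients of $w^*$ from $\mathcal N(0,vI)$, where
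$$v=\min\Big\{\frac{R^2}{100p},\frac1{400Jn}\Big\}.$$
Reveal $w^*(x_i)$ whenever $\sigma(x_i)\le\tau$. Let $H=\sum_{\sigma(x_i)>\tau}\Phi(x_i)\Phi(x_i)^\top/\sigma(x_i)^2$.

By Markov's inequality, with probability at least $0.98$, at most $p/4$ values are revealed and $\operatorname{tr}H\le p/(4v)$. The posterior is then Gaussian on an affine subspace of dimension at least $3p/4$. Its precision is the restriction of $v^{-1}I+H$. At most $p/4$ eigenvalues of the restricted $H$ exceed $1/v$, so at least $p/2$ posterior variances are at least $v/2$.

A Gaussian measure gives a ball of fixed radius the most mass when the ball is centered at the mean (Anderson's inequality). Hence every estimator has squared error at least $cvp$ with posterior probability at least $0.99$.

Also $\|w^*\|\le R$ with prior probability at least $0.99$. All these events hold together with probability at least $0.96$, which proves the lemma. ∎

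**Proof of Theorem 5.** Case 2 is Lemma 12 with $\tau=0$. For case 1, take $\tau^a=D/(400Ln)$. We have
$$\sigma^{-2}\mathbf 1\{\sigma>\tau\}\le\sum_{i\ge1}(2^{i-1}\tau)^{-2}\mathbf 1\{\sigma\le2^i\tau\}.$$
By Assumption 2.1, Lemma 12 applies with $J=8L\tau^{a-2}$. Then $D/(Jn)=50\tau^2$. ∎

## Appendix D. Proofs of the Applications

### D.1 Technical Lemmas

Under the Gaussian measure, and under the uniform measure on the sphere, polynomials of degree at most $k$ satisfy
$$\|g\|_{L_p}\le C_kp^{k/2}\|g\|\qquad(p\ge2)\tag7$$
(O'Donnell, 2014; Beckner, 1992). Hölder's inequality with $p\asymp\log n$ gives
$$\mathbb E[\mathbf 1_Eg^2]\le C_k\,q\,(\log n)^k\|g\|^2\qquad\text{whenever }P(E)\le q\text{ and }q\ge n^{-3}.\tag8$$

**Lemma 13.** *Let $\phi$ be orthonormal. Let $f$ be a centered Gaussian process with unit variance and correlation $\rho(x,x')$, and put*
$$\sigma=|f|,\qquad\Delta=\mathbb E\big[K^2\rho^2/\sqrt{1-\rho^2}\big].$$
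*With probability $1-O(1/\log n)$ over $f$, we have $P(\sigma>\log n)\le n^{-2}$, and for all $t\in[n^{-2},1]$:*

- *$P(\sigma\le t)\le2t\log^2n$ and $G_t\preceq2t(1+\sqrt\Delta\log n)I$;*
- *at most $4\Delta\log^2n$ eigenvalues of $G_t$ are below $t/10$.*

**Proof.** Let $p_t=\mathbb P(|\mathcal N(0,1)|\le t)$, which lies in $[0.48t,0.8t]$ for $t\le1$. Given $f(x)$, the value $f(x')$ is Gaussian with variance $1-\rho^2$. By Anderson's inequality and the concavity of $t\mapsto p_t$, it lies in $[-t,t]$ with probability at most $p_t/\sqrt{1-\rho^2}$.

So the indicators of $|f(x)|\le t$ and $|f(x')|\le t$ have covariance at most $p_t^2\rho^2/\sqrt{1-\rho^2}$. By (3),
$$\mathbb E_f\|G_t/p_t-I\|_F^2\le\Delta.$$
Also $\mathbb E_fP(\sigma\le t)=p_t$. Apply Markov's inequality with the factor $\log^2n$ to both quantities at the $O(\log n)$ dyadic values of $t$, and interpolate by monotonicity. The bound on $P(\sigma>\log n)$ follows from the Gaussian tail and Markov's inequality. ∎

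### D.2 Proof of Theorem 6

Take $D=\lceil n^{1/(as+1)}\rceil$, $\phi=(x_1,\dots,x_D)$, $b=\sum_{j>D}\theta_jx_j$ and $\beta=D^{-s}$. By (8), Assumptions 2.1 and 2.3 hold with polylogarithmic $L$. Assumption 2.4 holds with $M=L_0$.

Let $E=\{\sigma\le t\}$, so that $P(E)\ge n^{-3}$. For symmetric $Z$ with $\|Z\|_F=1$, the quadratic $\phi^\top Z\phi-\operatorname{tr}Z$ has norm $\sqrt2$. Applying (8) and taking the supremum over $Z$ gives
$$\big\|\mathbb E[\phi\phi^\top\mid E]-I\big\|_F^2\le C\log^2n.$$
So Assumption 2.2 holds with $\kappa=C\log^2n$.

To meet Assumption 1, set $\phi(x)=0$ when $\|\phi(x)\|^2>N:=D\log^2n$. The algorithm ignores such samples, so we may keep the same $b$. Each Gram matrix changes by at most $e^{-c\log^2n}$, so all the assumptions persist. Theorem 4 now bounds the error of $\sum_{j\le D}\hat\theta_jx_j$ by $\tilde O\big((D/n)^{2/a}+1/n+D^{-2s}\big)$, which is the stated rate.

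The class contains the ball of radius $D^{-s}$ in the span of $x_1,\dots,x_D$. Case 1 of Theorem 5 gives the lower bound $\tilde\Omega(n^{-2s/(as+1)})$. This term dominates $1/n$ exactly when $s\le1/(2-a)$. For $\sigma=|x_1|$, case 2 with $\mathcal V=\mathbb Rx_1$ gives $c/n$. ∎

### D.3 Proof of Theorem 7

Let $\phi$ be an orthonormal basis of $\mathcal P_k$. By rotation invariance, $\|\phi(x)\|^2=\|K(x,\cdot)\|^2=D_k$. Let $q_j$ be the Gegenbauer polynomial of degree $j$, normalized by $q_j(1)=1$. Then $\|q_j(\langle x,\cdot\rangle)\|\asymp d^{-j/2}$.

**Part 1.** Assumption 2.1 follows from (8). Let $E=\{\sigma\le t\}$ and $h=\mathbf 1_E/P(E)-1$, and let $h_j$ be the harmonic components of $h$. By (3) and the Funk–Hecke formula,
$$\big\|\mathbb E[\phi\phi^\top\mid E]-I\big\|_F^2=\sum_{j=1}^{2k}\nu_j\|h_j\|^2,\qquad\nu_j=\mathbb E[K^2q_j].$$
Duality and (8) give $\sum_{j\le2k}\|h_j\|^2\le C\log^{2k}n$.

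For $j\ge2$, Cauchy–Schwarz and (7) give $|\nu_j|\le Cd^{k-j/2}\le Cd^{k-1}$.

For $j=1$, split $K=K_e+K_o$ into its even and odd parts. One has norm $O(d^{k/2})$ and the other has norm $O(d^{(k-1)/2})$. Hence $|\nu_1|=2|\mathbb E[K_eK_oq_1]|\le Cd^{k-1}$.

So $\kappa\le CD_{k-1}\log^{2k}n$, and Theorem 4 applies.

**Part 2.** The correlation of $f$ is $\rho=q_l(t)$, where $t=\langle x,x'\rangle$. Laplace's formula reads $q_l(t)=\mathbb E(t+i\sqrt{1-t^2}\,u)^l$, where $u$ is a coordinate of a uniform point of $S^{d-2}$. It gives
$$\rho^2\le t^2+\frac{1-t^2}{d-1}.$$
Hence $\mathbb E(1-\rho^2)^{-1}\le2\,\mathbb E(1-t^2)^{-1}\le C$. By Hölder's inequality and (7),
$$\Delta\le\|K\|_{L_8}^2\,\|\rho\|_{L_8}^2\,\big(\mathbb E(1-\rho^2)^{-1}\big)^{1/2}\le Cd^{k-l}.$$

Lemma 13 gives $\kappa\le Cd^{k-l}\log^2n$. For $l>k$ this is less than one, so we may take $\kappa=0$. The bound on $P(\sigma\le t)$ in Lemma 13, together with (8), gives Assumption 2.1 with polylogarithmic $L$. Theorem 4 proves the upper bound.

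Case 1 of Theorem 5 gives the lower bound $\tilde\Omega((D_k/n)^2)$. For $l\le k$, take $\mathcal V=f\cdot\mathcal P_{k-l}$, which has dimension $D_{k-l}$. By (7) and the Paley–Zygmund inequality, each $g\in\mathcal P_{k-l}$ satisfies $P(|g|\ge\|g\|/2)\ge c_2$ for a constant $c_2>0$. By Lemma 13, $P(|f|\le c_2/(4\log^2n))\le c_2/2$. Therefore
$$\mathbb E[(fg)^2/\sigma^2]=\|g\|^2\le C\log^4n\,\|fg\|^2.$$
Case 2 of Theorem 5 gives $\tilde\Omega(D_{k-l}/n)$.

The same two arguments show that, for every fixed $k$, the error over the ball of radius $R$ in $\mathcal P_k$ is $\tilde\Omega(\min\{R^2,v_k\})$.

**Part 3.** Let $k$ attain the minimum. Comparing with $k=0$ shows that $v_k$ is polynomially small, so $k<\alpha$.

Let $b$ be the part of $w^*$ of degree above $k$, and put $\beta^2=Cd^{-(k+1)s}$. Choose a constant $k'$ so large that the part of $w^*$ of degree above $k'$ has squared norm at most $\beta^2/n^2$. Apply (8) to the rest of $b$. This verifies Assumption 2.3, and Theorem 4 gives the upper bound.

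For the lower bound, let $k\ge0$ be the least integer with $v_{k+1}\ge d^{-(k+1)s}$. Then $v_k\le d^{-ks}$. The ball that the class contains in $\mathcal P_k$ gives $\tilde\Omega(v_k)$. The ball that it contains in $\mathcal P_{k+1}$ gives $\tilde\Omega(d^{-(k+1)s})$. The larger of these two quantities is at least half of the claimed minimum. ∎

### D.4 Proof of Theorem 8

Here $K=D\rho$, so $\Delta=\mathrm{kurt}(K)$. By Lemma 13, Assumption 2 holds with $a=1$, $\beta=0$ and polylogarithmic $L,M,\kappa$. Theorem 4 with $N=D$ gives the upper bound.

Case 1 of Theorem 5 gives the lower bound $\tilde\Omega((D/n)^2)$. Case 2 applies to $\mathcal V=\mathbb Rf$ with $J=\|f\|^{-2}$. Since $\|f\|^2=\|\zeta\|^2/D\ge1/\log^2n$ with probability $1-o(1)$, it gives $\tilde\Omega(1/n)$. ∎
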